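# The Shape of the Solution Set in Undiscounted Markov Renewal Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schweitzer and Federgruen showed that the solutions to the functional equations of a finite undiscounted Markov renewal program are parametrized by a polyhedron of dimension $n^*$. We ask which polyhedra arise.

Suppose that the solutions are bounded modulo additive constants, as they are in communicating models. Each facet of the resulting parameter polytope is labelled by one of the $n^*$ recurrent classes, and we show that the $n^*$ groups of facets always fit together, topologically, like the facets of a simplex. Nevertheless every convex polytope is projectively equivalent to a parameter polytope. The same is not true of affine equivalence. For $n^*=4$ the simplex condition describes exactly the labelled combinatorial types that occur; for $n^*=5$ it does not.

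Finally, without any boundedness assumption, the finite lattices that embed in solution sets are exactly the lower bounded ones.

KEY WORDS & PHRASES: *Markov Renewal Programs, relative values, convex polytopes, tropical convexity, Colin de Verdière matrices, lower bounded lattices*

## 1. INTRODUCTION

Consider, for $i=1,\dots,N$, the equations

$$(1.1)\qquad g_i=\max_{k\in K(i)}\sum_j P^k_{ij}g_j,$$

$$(1.2)\qquad v_i=\max_{k\in L(i)}\Big[q_i^k-\sum_j H^k_{ij}g_j+\sum_j P^k_{ij}v_j\Big],$$

where $K(i)$ is finite and $L(i)$ is the set of maximizers in (1.1). Each row $P^k_{i\cdot}$ is a probability vector, and each row $H^k_{i\cdot}$ is non-negative with positive sum. As in SCHWEITZER & FEDERGRUEN [14], we require $H^k_{ij}=0$ whenever a pure policy using $k$ in $i$ has a subchain that contains $i$ but not $j$. Such data will be called a *model*; it is a *discrete time* model if $H^k_{ij}=\delta_{ij}$.

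All solutions have the same first component $g=g^*$. Let $V$ be the set of their second components. By [14], which extends ROMANOVSKY [13], $V$ is parametrized by a polyhedron $Y$ with one coordinate for each of $n^*$ recurrent classes. These coordinates constrain one another. Our question is the converse one: *what forms can this dependence take?*

For deterministic transitions, $Y$ is defined by bounds on differences of coordinates. When bounded modulo constants, it is one of the polytropes of JOSWIG & KULAS [9], which have finitely many combinatorial types in each dimension.

For random transitions less is known. AKIAN & GAUBERT [2] identify the solution set with a convex inf-semilattice, even for infinite action sets. WAN, YU & SUTTON [15] study its compactness, connectedness and dimension in weakly communicating models. The inequalities that define polyhedra closed under minima are described in COTTLE & VEINOTT [5] and HILL, LAMBOGLIA & PASLEY SIMON [8]. Converse problems have been solved for other objects: fixed point sets of two-player games in AKIAN, GAUBERT & VANNUCCI [3], and discounted value functions in LEHRER, SOLAN & SOLAN [10]. To our knowledge, the combinatorial types and the sublattices of $V$ have not been determined.

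Section 2 fixes the notation. Sections 3 to 5 treat models in which $V$ is bounded modulo constants.

- In section 3 we show that $V$, modulo constants, is a topological simplex in a canonical way. In communicating models its faces are the sets of solutions that survive when some recurrent classes are made slightly suboptimal.
- In section 4 we show that every polytope occurs up to projective equivalence, even with nearly deterministic transitions, and that the convex pieces of $V$ can form any regular subdivision. We also give an asymptotically sharp obstruction to affine equivalence.
- In section 5 we prove a converse to the simplex theorem for $n^*=4$, and show that it fails for $n^*=5$.

Section 6 applies to all models and characterizes the finite sublattices of the sets $V$.

## II. NOTATIONS AND PRELIMINARIES

Let $e_1,\dots,e_n$ be the unit vectors of $E^n$, let $\underline 1$ be their sum, and put $E^n_0=\{a\mid\langle a,\underline 1\rangle=0\}$. Inequalities and minima of vectors are componentwise. If a set $X$ is invariant under the addition of multiples of $\underline 1$, then $\bar X$ denotes $X$ modulo $\underline 1$. Write $r_i^k=q_i^k-\sum_jH^k_{ij}g^*_j$.

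A model is *bounded* if $\bar V$ is bounded. It is *communicating* if no proper non-empty set of states is closed under all alternatives.

Communicating models are bounded. Indeed, by (1.1) the states where $g^*$ is minimal form a closed set, so $g^*$ is constant and $L(i)=K(i)$. If $v\in V$ and $\min_iv_i=0$, then $v_i\ge r_i^k+P^k_{ij}v_j$ for all $i,j,k$. Following paths from a minimizing state bounds every $v_j$.

We use the following results of [14], with the numbering of the report version.

**(P1)** (Theorem 3.2.) There is a unique family of disjoint sets of states $R^{*1},\dots,R^{*n^*}$, the *classes*, with two properties. They are the subchains of some randomized maximal gain policy, and every subchain of a maximal gain policy lies in one of them.

**(P2)** (Theorem 5.1.) If $i,j$ belong to the same class, $v_i-v_j$ is constant on $V$. Fix $i(\alpha)\in R^{*\alpha}$ and put $y(v)_\alpha=v_{i(\alpha)}$. Then $v\mapsto y(v)$ is a bijection of $V$ onto a set $Y\subseteq E^{n^*}$, the *parameter set*. Each component of its inverse is a maximum of finitely many functions $c+\langle p,y\rangle$, with $p$ a probability vector. Thus the bijection is a homeomorphism and an order isomorphism, and commutes with the addition of constants.

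**(P3)** (Theorems 5.1 and 5.3.) $Y$ has non-empty interior. It is defined by finitely many inequalities $y_\alpha\ge c+\langle p,y\rangle$, with $p$ a probability vector.

**(P4)** (Lemma 2.1 and theorem 4.1(c), combined as in the proof of theorem 4.4.) If $x_i\ge r_i^k+\sum_jP^k_{ij}x_j$ for all $i$ and $k\in L(i)$, there is a $v\in V$ with $v\le x$ and with equality on the classes.

Call a polyhedron in $E^n$ a *Markov polyhedron* if it has non-empty interior, and the inner normal of each facet lies in $E_0^n$ and has exactly one positive component. The index of this component is the *label* of the facet. This is the sign condition that appears in [5] and [8].

LEMMA 2.1.

(a) *Every parameter set is a Markov polyhedron. Conversely, every Markov polyhedron $Y\subseteq E^n$ is both the solution set and the parameter set of a discrete time model with $N=n^*=n$. If $\bar Y$ is bounded, this model is communicating.*

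(b) *A Markov polyhedron is closed under minima and under the addition of multiples of $\underline 1$.*

PROOF.

(a) The first assertion follows from (P3). For the converse, write the inequality of a facet with label $\alpha$ as $y_\alpha\ge c+\langle p,y\rangle$, where $p$ is a probability vector and $p_\alpha=0$. Give state $\alpha$ a corresponding alternative with reward $c$ and transition vector $p$. In addition, allow each state to stay put with reward $0$.

Then $(0,y)$ solves (1.1) and (1.2) exactly when $y\in Y$. Hence $g^*=0$ and $V=Y$. Staying put everywhere is a maximal gain policy, so every state lies in a class. Since $Y$ has interior points, the classes are singletons by (P2).

If a proper non-empty set of states is closed, subtracting a positive constant from its coordinates preserves all the inequalities. So $\bar Y$ is unbounded in that case.

(b) Each set $\{y\mid y_\alpha\ge c+\langle p,y\rangle\}$ has both properties. □

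In the model just constructed, a facet is an alternative, and its label is the state where it is available. The alternative attains the maximum in (1.2) exactly when $v$ lies on the facet. The labelled face structure therefore records which alternatives can be maximizing at the same time.

Note that a non-empty closed set which is bounded below and closed under minima has a least element, namely the minimizer of $\langle\underline 1,y\rangle$.

The set $V$ need not be convex. We call its maximal convex subsets its *pieces*. A *regular subdivision* of a polyhedron is the family of maximal convex subsets, or *cells*, on which some convex piecewise linear function is affine.

LEMMA 2.2. *The images in $Y$ of the pieces of $V$ form a regular subdivision.*

PROOF. By (P2), each $v_i$ is a convex piecewise linear function of $y$. A subset of $V$ is convex if and only if its image is convex and all the $v_i$ are affine on that image. By convexity of the $v_i$, the last condition holds if and only if $\sum_iv_i$ is affine there. □

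## III. THE SIMPLEX STRUCTURE OF V

Write $n=n^*$. For $y\in Y$, let $\sigma(y)$ be the set of those $\alpha$ for which $y$ lies on no facet with label $\alpha$. Lowering $y_\alpha$ can violate only inequalities with label $\alpha$. Hence

$$(3.1)\qquad \alpha\in\sigma(y)\iff y-\varepsilon e_\alpha\in Y\ \text{ for some }\varepsilon>0 .$$

LEMMA 3.1. *(Maximum Principle). In any model, and for all $y,z\in Y$, the maximum of $y_\alpha-z_\alpha$ is attained at some $\alpha\in\sigma(y)$. In particular $\sigma(y)\neq\emptyset$, and $z\ge y$ on $\sigma(y)$ implies $z\ge y$.*

PROOF. The case $n=1$ is trivial. Suppose first that the components of $y-z$ are distinct. Let the largest have index $\alpha$, and let $c$ be the second largest. By lemma 2.1(b), $Y$ contains $\min(y,z+c\underline 1)$, which equals $y-\varepsilon e_\alpha$ for some $\varepsilon>0$. Thus $\alpha\in\sigma(y)$.

Such vectors $z$ are dense in $Y$, because $Y$ is the closure of its interior. The general case follows by continuity. □

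For $B\subseteq\{1,\dots,n\}$, define

$$Y_B=\{y\in Y\mid\sigma(y)\subseteq B\}.$$

If $B$ omits only $\alpha$, this is the union of the facets with label $\alpha$. Let $\pi_B$ be the projection onto the coordinates in $B$. Let $\Delta$ be the simplex of probability vectors in $E^n$, and $\Delta_B$ its face of vectors supported on $B$.

THEOREM 3.2. *(Simplex Structure). Assume that the model is bounded.*

(a) *For $B\ne\emptyset$, $\pi_B$ maps $Y_B$ onto $\pi_B(Y)$, isometrically for the maximum norm. Each $y\in Y_B$ is the least element of $Y$ with the given coordinates in $B$.*

(b) *There is a homeomorphism of $\bar Y$ onto $\Delta$ that maps $\bar Y_B$ onto $\Delta_B$ for every $B$.*

(c) *Let $u^\beta$ be the unique element of $Y_{\{\beta\}}$ with $u^\beta_\beta=0$, and let $B\neq\emptyset$. A vector $y\in Y$ is the least upper bound in $Y$ of $\{u^\beta+y_\beta\underline 1\mid\beta\in B\}$ if and only if $B\supseteq\sigma(y)$.*

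PROOF.

(a) For $x\in\pi_B(Y)$, the set $\{z\in Y\mid\pi_Bz=x\}$ is compact and closed under minima. Its least element belongs to $Y_B$ by (3.1). This proves surjectivity. The other assertions follow from lemma 3.1.

(b) We first show that, for $y\in Y_B$,

$$(3.2)\qquad \sigma(y)=B\iff \pi_By\ \text{ is interior to }\ \pi_B(Y).$$

If $\sigma(y)=B$, the directions $\pm\underline 1$ and $-e_\beta$ $(\beta\in B)$ are all feasible at $\pi_By$. They positively span the space, so this point is interior.

Conversely, let $\pi_By$ be interior and let $\beta\in B$. Choose $z\in Y$ with $\pi_Bz=\pi_By-\varepsilon e_\beta$, $\varepsilon>0$. The maximum of $y-z$ is positive and is attained on $\sigma(y)\subseteq B$. Hence $\beta\in\sigma(y)$.

Modulo $\underline 1$, the set $\pi_B(Y)$ is a polytope of dimension $|B|-1$. By (a) and (3.2), $\bar Y_B$ is therefore a closed ball of that dimension, whose boundary is the union of the $\bar Y_{B'}$ with $B'\subsetneq B$. The interiors $\{\sigma=B\}$ of these balls partition $\bar Y$.

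Now define the homeomorphism by induction on $|B|$. Send the point $\bar Y_{\{\beta\}}$ to $e_\beta$. At each later step, the map is already a homeomorphism between the boundary spheres of $\bar Y_B$ and $\Delta_B$. Identify both sets with the unit ball and extend it radially.

(c) By (a), every $z\in Y$ satisfies $z\ge u^\beta+z_\beta\underline 1$. Thus $y$ is an upper bound. If $B\supseteq\sigma(y)$, any other upper bound dominates $y$ on $\sigma(y)$, hence everywhere. If $\alpha\in\sigma(y)\setminus B$, then $y-\varepsilon e_\alpha$ is a smaller upper bound. □

Part (c) extends to random transitions the fact that a polytrope is a tropical simplex [9]. The faces in part (b) have the following meaning.

THEOREM 3.3. *(Faces as Limits). Assume that the model is communicating, and let $B\neq\emptyset$. Let $V^\varepsilon$ be the solution set obtained after subtracting $\varepsilon>0$ from all rewards in the classes $R^{*\alpha}$, $\alpha\notin B$. Then the limits of sequences $v^\varepsilon\in V^\varepsilon$, $\varepsilon\downarrow0$, are exactly the $v\in V$ with $y(v)\in Y_B$.*

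PROOF. Consider the policy that follows the policy of (P1) on the classes indexed by $B$, and randomizes over all alternatives elsewhere. Its subchains are precisely those classes, so the perturbed maximal gain is still $g^*$. Any maximal gain policy of the perturbed model is one of the original model, and has no recurrent state in a penalized class. By (P1), the perturbed classes are the $R^{*\beta}$, $\beta\in B$.

Every $z\in V$ satisfies the hypothesis of (P4) for the perturbed model. Hence there is a $z^\varepsilon\in V^\varepsilon$ with $z^\varepsilon\le z$ and with equality on these classes.

Suppose $v^\varepsilon\to v$ along a sequence. Then $v\in V$ by continuity. By theorem 3.2(a), there is a $z\in V$ with $z\le v$, $y(z)\in Y_B$ and $\pi_By(z)=\pi_By(v)$. Property (P2) of the perturbed model gives $v^\varepsilon-z^\varepsilon\to0$. Thus $v\le z$, and so $v=z$.

Conversely, let $y(z)\in Y_B$. The $z^\varepsilon$ remain bounded, by the estimate in section 2. By what was just proved, any limit point has its parameter vector in $Y_B$. That vector agrees with $y(z)$ on $B$, so the limit point is $z$. □

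## IV. THE POLYTOPES THAT OCCUR

In a deterministic model, $\bar Y$ has at most $n^*(n^*-1)$ facets. We now show that an arbitrarily small amount of randomness removes every restriction on its combinatorial type.

LEMMA 4.1. *Let $S\subset E^d$ be a polytope of dimension $d\ge1$, and let $0<\eta<1$. There is an affine bijection $\ell:E^d\to E_0^{d+1}$ such that*

(1) *$\ell^{-1}(0)$ is interior to $S$;*

(2) *at each vertex $w$ of $S$, the vector $\ell(w)$ has one positive and $d$ negative components, and $\min_\alpha\ell_\alpha(w)<-(1-\eta)\max_\alpha\ell_\alpha(w)$.*

PROOF. For $d=1$, identify $S$ with $[-1,1]$ and take $\ell(x)=(x,-x)$.

For $d>1$, choose a facet $F$ and affine coordinates $(x,h)$, with $h=0$ on $F$ and $h>0$ at the other vertices. Let $\ell'$ be the map obtained for $F$ by induction, and let $o'$ be its zero. Fix a strictly positive probability vector $\theta\in E^d$ with $\theta_1>1-\eta$. For $M,\varepsilon>0$, put

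$$\ell(x,h)=\big(\ell'(x)-(Mh-\varepsilon)\theta,\ \ Mh-\varepsilon\big).$$

This is an affine bijection onto $E^{d+1}_0$.

At a vertex of $F$ its value is $(\ell'(x)+\varepsilon\theta,-\varepsilon)$, which satisfies (2) for small $\varepsilon$. Fix such an $\varepsilon$. At every other vertex, $\ell/(Mh)\to(-\theta,1)$ as $M\to\infty$, so (2) holds for large $M$. Finally, the zero of $\ell$ is $(o',\varepsilon/M)$. It is interior to $S$ for large $M$, since $o'$ is relatively interior to $F$. □

THEOREM 4.2. *(Universality). Let $Q$ be a convex polytope of dimension $d\ge1$.*

(a) *For $0<\eta<1$, there is a communicating discrete time model with $N=n^*=d+1$ for which $\bar V=\bar Y$ is projectively equivalent to $Q$, and in which every alternative has a transition probability exceeding $1-\eta$.*

(b) *Given a regular subdivision of $Q$, there are a communicating discrete time model with $N=d+2$ and $n^*=d+1$, and a projective equivalence of $Q$ with $\bar Y$, under which the cells correspond to the pieces of $V$.*

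PROOF.

(a) Place the origin in the interior of $Q\subset E^d$. By polarity, there is a polytope $S$ with $0$ in its interior such that

$$Q=\{x\mid 1+\langle w,x\rangle\ge0\ \text{ for all vertices } w \text{ of } S\}.$$

Apply lemma 4.1 to $S$, and write $\ell(w)=A(w-o)$ with $A$ linear. Define

$$(4.1)\qquad Y=\{y\in E^{d+1}\mid 1+\langle\ell(w),y\rangle\ge0\ \text{ for all vertices } w\text{ of }S\}.$$

The origin is an interior point, so $Y$ is a Markov polyhedron by (2). The transpose of $A$ is onto, and its kernel is spanned by $\underline 1$. It therefore identifies $\bar Y$ with

$$Q'=\{x'\mid 1+\langle w-o,x'\rangle\ge0\ \text{ for all vertices } w\text{ of }S\}.$$

Both $o$ and $0$ are interior to $S$. Hence $1+\langle o,x\rangle>0$ on $Q$, and $1-\langle o,x'\rangle>0$ on $Q'$. The mutually inverse maps

$$(4.2)\qquad x'=\frac{x}{1+\langle o,x\rangle},\qquad x=\frac{x'}{1-\langle o,x'\rangle}$$

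satisfy $1+\langle w-o,x'\rangle=(1+\langle w,x\rangle)/(1+\langle o,x\rangle)$. So they give a projective equivalence of $Q$ with $Q'$.

Now apply lemma 2.1(a). The alternative belonging to a vertex $w$ with label $\alpha$ has the transition probabilities $-\ell_\beta(w)/\ell_\alpha(w)$, $\beta\ne\alpha$. One of these exceeds $1-\eta$, by (2).

(b) Let the subdivision be defined by $\max_k\varphi_k$, with each $\varphi_k$ affine. By (4.2), $\psi_k=\varphi_k(x)/(1+\langle o,x\rangle)$ is an affine function of $x'$. The function $\max_k\psi_k$ defines the image of the subdivision. On $Y$ we may write $\psi_k=c_k+\langle b_k,y\rangle$, with $b_k\in E^n_0$ and $n=d+1$.

Add a state $n+1$ to the model of part (a). Its $k$-th alternative has reward $\delta c_k$ and transition vector $n^{-1}\underline 1+\delta b_k$ on the old states. This is a probability vector for small $\delta>0$. With $g=0$, the new equation reads

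$$(4.3)\qquad v_{n+1}=n^{-1}\langle\underline 1,y\rangle+\delta\max_k\psi_k(y).$$

Also let state $1$ move to state $n+1$ with reward $-R$, which makes the model communicating. The difference between (4.3) and $y_1$ is bounded on $Y$. So for large $R$ this alternative imposes no further constraint.

Hence $g^*=0$, and $V$ is the graph of (4.3) over $Y$. As in lemma 2.1, the old states lie in distinct classes. There are no other classes, since $V$ has dimension $n$. The pieces of the graph lie over the prescribed cells. □

By lemma 2.2, regularity cannot be dropped in part (b).

COROLLARY 4.3. *There is a communicating model with five states whose polytope $\bar Y$ is not combinatorially equivalent to that of any model with rational data.*

PROOF. RICHTER-GEBERT [12] constructs a 4-polytope that has no realization with rational coordinates. Apply theorem 4.2(a) to it. For rational data, $Y$ is a rational polyhedron by [14, theorem 4.2(a)]. □

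REMARK 1. Theorems 3.2 and 4.2 together recover GRÜNBAUM's theorem [7, section 11.1] that the boundary complex of a polytope refines that of a simplex. His proof also proceeds by induction on the dimension. The additional content here is that, after a projective transformation, such a refinement is given by the signs of the facet normals.

Projective equivalence cannot be replaced by affine equivalence, because for large $n^*$ the polytope $\bar Y$ is far from every ellipsoid.

THEOREM 4.4. *(An Affine Obstruction). Let $n=n^*\ge2$. If $\bar Y$ contains a full-dimensional ellipsoid and lies in a translate of its $\rho$-fold dilate, then $\rho^2\ge n/4$. There are communicating models for which this is possible with $\rho^2=n/4+O(\log n)$.*

PROOF. Let $y^0$ be the centre of the ellipsoid, and let $\|\cdot\|$ be the Euclidean norm modulo $\underline 1$ that it defines. Put $f_\alpha=e_\alpha/\|e_\alpha\|$. Then $y^0-f_\alpha\in Y$ for every $\alpha$. Taking minima shows that $y^0-\sum_{\alpha\in B}f_\alpha\in Y$ for every $B$. Comparing $B$ with its complement gives $\|\sum_\alpha\pm f_\alpha\|\le2\rho$ for all choices of signs. The mean square of the left-hand side is $n$.

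For the second assertion, apply lemma 2.1 to the polyhedron

$$y_\alpha\ge-\sqrt{1+1/|B|}+|B|^{-1}\sum_{\beta\in B}y_\beta\qquad(B\neq\emptyset,\ \alpha\notin B).$$

It contains the standard unit ball, by the Cauchy-Schwarz inequality. Normalize one of its points by $\min_\alpha y_\alpha=0$. For $k<n$, take $\alpha$ to be a minimizing index and $B$ the indices of the $k$ largest other components. This shows that the $k$-th largest component is at most $1+1/(2k)$. Hence

$$\sum_\alpha(y_\alpha-\tfrac12)^2\le\tfrac14+\tfrac14\sum_{k<n}(1+1/k)^2=n/4+O(\log n).\qquad\square$$

## V. THE LABELLINGS THAT OCCUR

Theorem 4.2 prescribes the polytope, but not the class to which each facet belongs. Let $Q$ be a polytope of dimension $n-1$ whose facets carry labels in $\{1,\dots,n\}$.

The labelling is *realizable* if $Q$ is combinatorially equivalent, with labels preserved, to $\bar Y$ for some bounded model. It is *simplex-like* if some homeomorphism of $Q$ onto $\Delta$ maps the union of the facets with label $\alpha$ onto $\{t\in\Delta\mid t_\alpha=0\}$, for every $\alpha$.

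A combinatorial equivalence of polytopes is induced by a homeomorphism. So by theorem 3.2(b), every realizable labelling is simplex-like.

For the converse when $n=4$ we need the following result. A *Colin de Verdière matrix* of a connected graph $G$ is a symmetric matrix $M$, indexed by the nodes, such that:

(M1) for $i\ne j$, $M_{ij}<0$ if $ij$ is an edge, and $M_{ij}=0$ otherwise;

(M2) $M$ has exactly one negative eigenvalue, counted with multiplicity;

(M3) if $X$ is symmetric, $MX=0$, and $X$ vanishes on the diagonal and on the edges, then $X=0$.

THEOREM (LOVÁSZ [11]). *Let $G$ be 3-connected and planar, and let $M$ be a Colin de Verdière matrix of $G$ with a three-dimensional kernel. Let $a_i$ be the rows of a matrix whose columns form a basis of this kernel. Then, for suitable $\lambda_i>0$, the map $i\mapsto\lambda_ia_i$ is an isomorphism of $G$ onto the graph of a convex 3-polytope.*

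The origin is interior to this polytope. Indeed, the negative eigenvalue has a strictly positive eigenvector $\mu$ by the Perron-Frobenius theorem, and $\sum_i\mu_ia_i=0$.

THEOREM 5.1. *(Four Degrees of Freedom). Let the facets of a 3-polytope $Q$ carry labels in $\{1,2,3,4\}$. Let $G$ be the graph in which two facets are adjacent when they share an edge. The following are equivalent:*

(a) *the labelling is realizable;*

(b) *the labelling is simplex-like;*

(c) *each label induces a non-empty connected subgraph of $G$, and any two of these four subgraphs are joined by an edge.*

*When they hold, a communicating discrete time model with four states realizes the labelling.*

PROOF.

(a) ⇒ (b): This was noted above.

(b) ⇒ (c): The facets with a given label form a disc. It remains connected when the vertices of $Q$ are removed, so these facets are connected through edges. Two of the discs meet in an arc, and hence share an edge.

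(c) ⇒ (a): We construct a matrix whose kernel vectors are nearly constant on each of the four subgraphs. The device of placing large weights on the edges to be contracted is that of COLIN DE VERDIÈRE [4].

Let $G$ have $m$ nodes. Let $C$ be the $m\times4$ matrix with $C_{i\alpha}=1$ if $i$ has label $\alpha$, and $C_{i\alpha}=0$ otherwise. Call an edge *mixed* if its ends have different labels, and let $\Lambda$ be the Laplacian of $G$ with the mixed edges deleted. It is positive semidefinite, and by (c) its kernel is the range of $C$. Complete $C$ to a non-singular matrix $[C\ W]$. Then $W^T\Lambda W$ is positive definite. (For $m=4$, all terms containing $W$ are absent.)

Let $\mathcal A$ be the space of symmetric matrices supported on the diagonal and the mixed edges. By (c), the map $A\mapsto C^TAC$ takes $\mathcal A$ onto the symmetric $4\times4$ matrices. Moreover, some $A^0\in\mathcal A$ is negative on every mixed edge and satisfies $C^TA^0C=-\underline 1\,\underline 1^T$.

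For $A\in\mathcal A$ near $A^0$ and small $s>0$, the matrix $M=A+\Lambda/s$ satisfies (M1). In $[C\ W]^TM[C\ W]$ the block $W^TMW$ is positive definite, and its Schur complement is

$$(5.1)\qquad \Sigma(A,s)=C^TAC-s\,C^TAW\,(W^T\Lambda W+sW^TAW)^{-1}W^TAC .$$

This expression is smooth near $(A^0,0)$, and its derivative with respect to $A$ at that point is surjective. The implicit function theorem gives $A(s)\to A^0$, as $s\to0$, with $\Sigma(A(s),s)=-\underline 1\,\underline 1^T$.

Take $A=A(s)$. By Sylvester's law of inertia, $M$ satisfies (M2). Its kernel is $\{C(s)z\mid z\in E^4_0\}$, where

$$C(s)=C-s\,W(W^T\Lambda W+sW^TAW)^{-1}W^TAC\ \longrightarrow\ C .$$

Let $a_i$ be the orthogonal projection onto $E_0^4$ of the $i$-th row of $C(s)$. In an orthonormal basis of $E^4_0$, these are the rows of a basis matrix of the kernel. If $i$ has label $\alpha$, then

$$(5.2)\qquad a_i\to e_\alpha-\tfrac14\underline 1\qquad(s\to0).$$

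To check (M3), note that a symmetric $X$ with $MX=0$ has the form $X_{ij}=\langle a_i,Za_j\rangle$, with $Z$ a symmetric operator on $E_0^4$. Consider the linear map that sends $Z$ to these entries on the diagonal and the edges. It is injective in the limit (5.2), because every pair of labels occurs and the four limit vectors span $E_0^4$. Hence it is injective for small $s$, which is (M3).

As the graph of the polytope dual to $Q$, the graph $G$ is planar and 3-connected. Take the $\lambda_i$ from Lovász's theorem and put

$$Y=\{y\in E^4\mid 1+\lambda_i\langle a_i,y\rangle\ge0,\ i=1,\dots,m\}.$$

By polarity, $\bar Y$ is a 3-polytope whose facets have adjacency graph $G$. The graph of a 3-polytope determines its face lattice, so $\bar Y$ is combinatorially equivalent to $Q$. By (5.2), for small $s$ the only positive component of $a_i$ is the one indexed by the label of $i$. Lemma 2.1(a) now supplies the model. □

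EXAMPLE 1. *(A simplex-like labelling with $n=5$ that is not realizable).* Take a pentagon $D$ with consecutive edges $s_1,\dots,s_5$. Form the pyramid over $D$ with apex $a$, and let $Q$ be the bipyramid over this pyramid, with apexes $b^+$ and $b^-$. The facets of the 4-polytope $Q$ are

$$D^\pm=\mathrm{conv}(D,b^\pm),\qquad F_i^\pm=\mathrm{conv}(s_i,a,b^\pm).$$

Give $D^+$ and $D^-$ the label 5, and label the others as follows.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $F_i^+$ | 1 | 1 | 2 | 2 | 3 |
| $F_i^-$ | 4 | 1 | 1 | 2 | 4 |

The set $D^+\cup D^-$ is a piecewise linear copy of a solid pentagonal bipyramid. Give its boundary triangle $\mathrm{conv}(s_i,b^\pm)$ the label of $F^\pm_i$. The table shows that condition (c) of theorem 5.1 holds, so this labelling is simplex-like. Now $Q$ is the cone from $a$ over $D^+\cup D^-$, and the $F_i^\pm$ are the cones over the triangles. Hence the labelling of $Q$ is simplex-like too.

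Suppose that $\bar Y$ realizes it, and use the same names for its faces. Let $\varphi_i^\pm\ge0$ be the affine inequality of $F_i^\pm$. The 2-face $D$ and the vertex $a$ span a hyperplane $\{h=0\}$. Within this hyperplane, both $\varphi_i^+$ and $\varphi_i^-$ vanish on the triangle $\mathrm{conv}(s_i,a)$, and both are positive at the other vertices of $D$. After a positive rescaling they agree there, so that

$$\varphi_i^--\varphi_i^+=\kappa_ih .$$

The left-hand side is positive at $b^+$. Thus the five differences are positive multiples of one another.

However, the coefficient of $y_1$ in a facet inequality is positive exactly when the facet has label 1. By the table, the coefficient of $y_1$ in $\varphi_i^--\varphi_i^+$ is therefore negative for $i=1$ and positive for $i=3$. This is a contradiction.

We leave open the description of all realizable labellings for $n^*\ge5$.

## VI. THE FINITE SUBLATTICES OF V

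In this section the model is arbitrary. The set $Y$ is a lattice in the componentwise order (cf. [2], [3]), and by (P2) it is isomorphic to $V$. The meet in $Y$ is the minimum. The join is the least common upper bound within $Y$, which may exceed the componentwise maximum. For deterministic transitions the two coincide, so that $V$ is then distributive.

Let $\mathcal L$ be a finite lattice. An element $j$ is *join-irreducible* if it covers exactly one element, denoted by $j_*$. Let $J$ be the set of these elements. For distinct $j,k\in J$, write $j\,\mathrm D\,k$ if

$$(6.1)\qquad j\le k\vee x\quad\text{and}\quad j\not\le k_*\vee x\qquad\text{for some }x\in\mathcal L .$$

The lattice $\mathcal L$ is *lower bounded* if it is the image of a finitely generated free lattice under a homomorphism all of whose fibres have least elements. This holds if and only if the relation $\mathrm D$ has no cycle (FREESE, JEŽEK & NATION [6, corollary 2.39]).

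THEOREM 6.1. *(Order Structure of $V$).*

(a) *$V$ is join-semidistributive: $x\vee x'=x\vee x''$ implies $x\vee x'=x\vee(x'\wedge x'')$.*

(b) *Every finite sublattice of $V$ is lower bounded.*

(c) *Every finite lower bounded lattice embeds in $V$ for some communicating discrete time model with $|J|+1$ states.*

PROOF. We work in $Y$.

(a) Let $z$ be the common join, and let $\alpha\in\sigma(z)$. By (3.1) and the minimality of $z$,

$$z_\alpha=\max(x_\alpha,x'_\alpha)=\max(x_\alpha,x''_\alpha).$$

Hence $z_\alpha=\max(x_\alpha,\min(x'_\alpha,x''_\alpha))$. So $x\vee(x'\wedge x'')$ dominates $z$ on $\sigma(z)$, and therefore everywhere, by lemma 3.1. The opposite inequality is trivial.

(b) Let $\mathcal L$ be a finite sublattice of $Y$. For $j\in J$, put

$$\gamma(j)=\max_\alpha\,(j-j_*)_\alpha>0 .$$

It suffices to show that $j\,\mathrm D\,k$ implies $\gamma(j)<\gamma(k)$.

Take $x$ as in (6.1), and put $w=k_*\vee x$. Then $j\not\le w$. Also $j\not\le k$, since otherwise $j\le k_*\le w$. Thus $\min(j,k)\le j_*$ and $\min(j,w)\le j_*$. At an index $\alpha$ attaining $\gamma(j)$, this gives

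$$(6.2)\qquad k_\alpha\le(j_*)_\alpha,\qquad w_\alpha\le (j_*)_\alpha .$$

For $0<t<1$, the vector $z=(1-t)(w+\gamma(k)\underline 1)+tk$ belongs to $Y$ by convexity. We have $z\ge k$, because $w+\gamma(k)\underline 1\ge k$. For small $t$ we also have $z\ge w$. Hence $z\ge k\vee w\ge j$. Evaluating at $\alpha$ and using (6.2), we obtain $\gamma(j)\le(1-t)\gamma(k)$.

(c) Since $\mathrm D$ has no cycle, there are weights $\omega_j>0$ such that $\omega_k>|J|\,\omega_j$ whenever $j\,\mathrm D\,k$. Use the coordinates $y_0$ and $y_j$, $j\in J$. For each $j\in J$ and each $A\subseteq\{k\mid j\,\mathrm D\,k\}$ with $j\le\bigvee A$, impose

$$(6.3)\qquad y_j\ge\sum_{k\in A}\frac{\omega_j}{\omega_k}\,y_k+\Big(1-\sum_{k\in A}\frac{\omega_j}{\omega_k}\Big)y_0 .$$

The coefficient of $y_0$ is positive. Impose also $|y_\alpha-y_\beta|\le R$ for all $\alpha,\beta$, where $R$ exceeds $1$ and all the $\omega_j$. Every inequality is strict at $y_0=0$, $y_j=1$ $(j\in J)$. We thus obtain a Markov polyhedron $Y$ with $\bar Y$ bounded, to which lemma 2.1(a) applies.

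For $x\in\mathcal L$, define $\phi(x)_0=0$ and

$$\phi(x)_j=\begin{cases}0,& j\le x,\\ -\omega_j,& j\not\le x.\end{cases}$$

This vector satisfies (6.3). If $j\le x$, the left-hand side is $0$ and the right-hand side is non-positive. Otherwise some $k\in A$ has $k\not\le x$, and the right-hand side is at most $-\omega_j$. So $\phi$ maps $\mathcal L$ into $Y$. It preserves meets, and it is injective because every element is a join of elements of $J$.

It remains to show that any $z\in Y$ above $\phi(x)$ and $\phi(x')$ lies above $\phi(x\vee x')$. For this we need $z_j\ge0$ whenever $j\le x\vee x'$. This is clear if $j\le x$ or $j\le x'$.

Otherwise, consider the down-sets $I$ of $J$ such that $j\le\bigvee I$ and each element of $I$ lies below $x$ or below $x'$. Choose one that is minimal under inclusion, and let $A$ be its set of maximal elements. For $k\in A$, put $u=\bigvee(I\setminus\{k\})$. Then $k_*\le u$ and $j\le k\vee u$, while $j\not\le u$ by minimality. Also $k\ne j$. Hence $j\,\mathrm D\,k$.

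So (6.3) holds for this $A$. Since $z_0\ge0$ and $z_k\ge0$ for all $k\in A$, it gives $z_j\ge0$. □

REMARK 2. Part (b) is not a consequence of part (a). The lattice of convex subsets of a four-element chain is join-semidistributive but not lower bounded (cf. ADARICHEVA [1]), so it embeds in no $V$. The nearest analogue of part (c) is the embedding in [1] of finite lower bounded lattices into lattices of relatively convex sets. In that setting the analogue of part (b) is false, as the same example shows.
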